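\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\title{Sharp Limits of Distributional Screening\\ for Optimal $k$-Means Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional screening keeps coordinate $j$ when the Kolmogorov--Smirnov separation $\Delta_j$ between supplied clusters is large. It is known to preserve the cluster labels under a sufficiency condition and a minimum-signal condition. We determine what can be guaranteed without either condition when the $r$ clusters form a globally optimal $k$-means partition of a distribution on $\R^p$ with finite second moments. Such a partition always has $\sum_j\Delta_j\geq1-1/r$. For clusters of equal weight, the infimum of $p\max_j\Delta_j$ converges as $p\to\infty$ to an explicit constant, which is $1/2$ for two clusters and is asymptotic to $2r/\log r$. If the separations of the discarded coordinates sum to at most $\eps$, the worst-case Bayes error for recovering the label is exactly $\min\{1/2,\sqrt{\eps/2}\}$ for two clusters. For every $r\geq2$ it is within absolute constant factors of $\min\{1,\sqrt{\eps\log r}+\sqrt r\,\eps^{3/4}\}$. The matching examples have finite support, equal cluster weights, and a unique optimal partition. No comparable guarantee holds for local optima of $k$-means.
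\end{abstract}

\section{Introduction}

After high-dimensional observations have been clustered, one usually wants to know which variables are needed to tell the clusters apart. \citet{jha2026} answer this question one coordinate at a time. They retain coordinate $j$ when the largest Kolmogorov--Smirnov (KS) distance $\Delta_j$ between its within-cluster distributions is estimated to exceed a threshold. Their Theorem~3.6 and Corollary~3.7 show that the Bayes risk for the label is preserved under two hypotheses: the coordinates with $\Delta_j>0$ are sufficient for the label, and every positive $\Delta_j$ exceeds the threshold. For an arbitrary partition neither hypothesis can be dropped, as an exclusive-or pattern and its small perturbations show. A partition produced by $k$-means is not arbitrary, however. We ask how well an optimal one can be concealed from the marginals.

Earlier work addresses different targets. The Kolmogorov filters of \citet{maizou2013,maizou2015} have sure-screening guarantees under an assumed marginal signal. Sparse $k$-means weights coordinates by their between-cluster variance \citep{witten2010}. Coordinate sampling with rescaling \citep{boutsidis2015,cohen2015} and threshold trees \citep{dasgupta2020} approximate the $k$-means cost, which does not by itself preserve the labels of a given partition. The cell boundaries of an optimal quantizer carry no mass \citep{graf2000}, and stability under single-point moves leaves gaps between clusters \citep{telgarsky2010}; statistical analyses often go further by assuming a margin condition \citep{levrard2018}. We are not aware of earlier bounds that derive KS separation, or the label error caused by KS screening, from optimality alone.

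The first contribution is a lower bound on the separations. Every optimal partition into $r$ clusters satisfies $\sum_j\Delta_j\geq1-1/r$, whatever the dependence among coordinates. For equal cluster weights we find the exact limit of the smallest attainable value of $p\max_j\Delta_j$. In particular, a unique optimal two-cluster partition can have all its separations below $(1/2+o(1))/p$, and none can have all of them below $1/(2p)$.

The second contribution is the worst-case error caused by discarding coordinates whose separations sum to at most $\eps$. We find it exactly for two clusters, and up to absolute constants for every $r$. The upper bound removes both hypotheses of \citet{jha2026} for optimal $k$-means partitions, and the examples show that it cannot be improved in terms of $\eps$ and $r$. As a consequence, for two clusters and $s$ active coordinates, the worst-case sample size at which their thresholded screen preserves the labels is of order $s^2\log p$.

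Section~\ref{sec:setup} introduces the setting, and Section~\ref{sec:theory} states the results. Section~\ref{sec:scope} considers partitions that are not globally optimal, and Section~\ref{sec:discussion} records what remains open. Appendix~\ref{app:proofs} contains the proofs.

\section{Screening a $k$-means partition}
\label{sec:setup}

\subsection{Optimal partitions and marginal separation}

Let $X$ be a random vector in $\R^p$, let $|\cdot|$ be the Euclidean norm, and let $r\geq2$. For a finitely valued label $Z'$, possibly randomized, the within-cluster and between-cluster variances are
\[
 W(Z')=\E|X-\E(X\mid Z')|^2,\qquad B(Z')=\E|\E(X\mid Z')-\E X|^2 .
\]
Their sum does not depend on $Z'$. Allowing randomization does not change the optimal value, because assigning each point to a nearest center cannot increase $W$.

\begin{assumption}[Optimal partition]
\label{ass:opt}
The law of $X$ has finite second moments and at least $r$ support points, and $Z$ minimizes $W$ among labels with values in $\{1,\ldots,r\}$.
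\end{assumption}

Write $\pi_g=\Pp(Z=g)$ and $c_g=\E(X\mid Z=g)$. Under Assumption~\ref{ass:opt} the weights are positive and the centers are distinct, since otherwise a spare center could be used to lower $W$. The contribution of coordinate $j$ to $B=B(Z)$ is $B_j=\operatorname{Var}\{\E(X_j\mid Z)\}$. Let $F_{gj}$ be the distribution function of $X_j$ given $Z=g$. As in \citet{jha2026}, put
\[
 \Delta_j=\max_{g<h}\sup_x|F_{gj}(x)-F_{hj}(x)|,\qquad \cS=\{j:\Delta_j>0\}.
\]
For a set $T$ of retained coordinates, the Bayes error is
\[
 R^*(T)=1-\E\max_g\Pp(Z=g\mid X_T).
\]

\subsection{Two extremal quantities}

The first quantity measures how faint the strongest coordinate can be:
\[
 \cD_r(p)=\inf\Big\{\max_{j\leq p}\Delta_j:\ \text{Assumption~\ref{ass:opt} holds and }\pi_1=\cdots=\pi_r\Big\}.
\]
The second measures how much can be lost by discarding faint coordinates:
\[
 \cL_r(\eps)=\sup\Big\{R^*(T):\ \text{Assumption~\ref{ass:opt} holds and }\sum_{j\notin T}\Delta_j\leq\eps\Big\}.
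\]
In $\cL_r$ the dimension and the cluster weights are unrestricted.

\section{Theoretical properties}
\label{sec:theory}

\subsection{The smallest possible separation}

Let $B_j^{\max}$ be the largest between-cluster variance of the scalar variable $X_j$ over labels with at most $r$ values.

\begin{theorem}[Marginal visibility]
\label{thm:visible}
Suppose $\E|X|^2<\infty$. For any label with $r$ clusters of positive weight,
\begin{equation}
\label{eq:coordinate}
 B_j\leq\frac r{r-1}\,\Delta_jB_j^{\max},\qquad j=1,\ldots,p.
\end{equation}
Under Assumption~\ref{ass:opt}, consequently,
\begin{equation}
\label{eq:visible}
 \Delta_j\geq\Big(1-\frac1r\Big)\frac{B_j}{B},\qquad \sum_{j=1}^p\Delta_j\geq1-\frac1r.
\end{equation}
\end{theorem}

For general distributions, a small KS distance places no limit on a difference of means, because a few remote observations can carry the difference. Optimality limits this effect: observations that are too remote would receive a center of their own.

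With many clusters of equal weight, the remote observations of several clusters can share a center, and the bound becomes stronger. Define
\begin{equation}
\label{eq:Vr}
 V_r=\max\Big\{\sum_{g=1}^r(x_g-\bar x)^2:\ x\in\R^r,\ \Big|\sum_{g\in G}x_g\Big|\leq\sqrt{|G|}\ \text{ for all }G\subseteq\{1,\ldots,r\}\Big\},
\end{equation}
where $\bar x$ is the average of the entries of $x$.

\begin{theorem}[Exact constant for equal weights]
\label{thm:constant}
For every fixed $r\geq2$,
\[
 \lim_{p\to\infty}p\,\cD_r(p)=\frac{r-1}{V_r}.
\]
For even $r$, $V_r=2\sum_{i=1}^{r/2}(\sqrt i-\sqrt{i-1})^2$. The limit equals $1/2$ for $r=2$ and is asymptotic to $2r/\log r$ as $r\to\infty$. It is unchanged if only finitely supported laws with a unique optimal partition are admitted.
\end{theorem}

Here and below, uniqueness is up to renaming the clusters. The case $r=2$ shows that the constant in \eqref{eq:visible} is best possible for two clusters.

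\subsection{Preservation of the cluster labels}

Theorem~\ref{thm:visible} controls the between-cluster variance in the discarded coordinates. A coordinate with little such variance may still decide the labels of observations near a cell boundary. The next result bounds the mass of those observations.

\begin{theorem}[Label error without a signal condition]
\label{thm:upper}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:opt}, every coordinate set $T$ satisfies
\begin{equation}
\label{eq:upper}
 R^*(T)^2\leq C\sum_{j\notin T}\big(\Delta_j\log r+r\Delta_j^{3/2}\big).
\end{equation}
For $r=2$,
\begin{equation}
\label{eq:upper2}
 R^*(T)^2\leq\frac12\sum_{j\notin T}\Delta_j.
\end{equation}
\end{theorem}

Taking $T=\cS$ gives $R^*(\cS)=0$, so the marginal sufficiency condition of \citet[Assumption~2.3]{jha2026} holds automatically. That special case is elementary, since all centers agree outside $\cS$. The content of the theorem is the rate at which sufficiency deteriorates when active coordinates are also removed. This rate is optimal.

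\begin{theorem}[Worst-case label error]
\label{thm:sharp}
For every $\eps>0$,
\begin{equation}
\label{eq:sharp2}
 \cL_2(\eps)=\min\big\{1/2,\sqrt{\eps/2}\big\}.
\end{equation}
There are absolute constants $0<c<C$ such that, for all $r\geq2$ and $\eps>0$,
\begin{equation}
\label{eq:sharp}
 c\leq\frac{\cL_r(\eps)}{\min\{1,\ \sqrt{\eps\log r}+\sqrt r\,\eps^{3/4}\}}\leq C.
\end{equation}
Both statements remain true if only finitely supported laws with equal cluster weights and a unique optimal partition are admitted.
\end{theorem}

The two terms come from different examples. The first spreads the separation over many discarded coordinates. The second uses only one. Thus deleting a single coordinate with $\Delta_j\leq r^{-2/3}$ can raise the Bayes error from zero to an absolute constant, whereas discarding a total separation of $o(r^{-2/3})$ always leaves a vanishing error.

\subsection{The sample size required by the screen}

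Suppose independent samples of sizes $n_1,\ldots,n_r$ are drawn from the clusters of a population partition, and put $n_{\min}=\min_gn_g$. Let $\wh\Delta_j$ be the empirical separation. By \citet[Theorem~3.1]{jha2026}, with probability at least $1-\eta$,
\begin{equation}
\label{eq:un}
 \max_j|\wh\Delta_j-\Delta_j|\leq u_n:=\Big\{\frac2{n_{\min}}\log\frac{2rp}\eta\Big\}^{1/2}.
\end{equation}
The corresponding selector is $\wh\cS=\{j:\wh\Delta_j>u_n\}$.

\begin{corollary}[Quadratic dependence on the support size]
\label{cor:sample}
Fix $\eta\in(0,1)$ and let $s\leq p$.
\begin{enumerate}[label=(\roman*)]
\item If Assumption~\ref{ass:opt} holds and $|\cS|\leq s$, then with probability at least $1-\eta$ we have $\wh\cS\subseteq\cS$ and $R^*(\wh\cS)\leq\cL_r(2su_n)$. For $r=2$ this is at most $\sqrt{su_n}$.
\item Let $r=2$, $s\to\infty$, and $su_n\to\infty$. There are laws satisfying Assumption~\ref{ass:opt}, with $|\cS|\leq s$, for which $\Pp\{R^*(\wh\cS)=1/2\}\to1$.
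\end{enumerate}
\end{corollary}

For two clusters the transition therefore occurs at $n_{\min}\asymp s^2\log p$. Part~(ii) concerns this selector; it is not a lower bound for every method of variable selection.

\section{Scope in applications}
\label{sec:scope}

Theorem~\ref{thm:visible} applies to an empirical distribution, and then gives deterministic inequalities for $\wh\Delta_j$ even when the partition was fitted to the same data. Moreover, \eqref{eq:visible} needs only $B\geq\max_jB_j^{\max}>0$. This can be ensured by solving the $p$ one-dimensional problems and starting Lloyd's algorithm from the best of their solutions.

Local optimality alone gives no such bound. Let $Z$ be uniform on $\{-1,1\}$, let $U$ be independent of $Z$ and uniform on $[-L,L]$ with $L\geq1$, and put $X=(Z+U,Z-U)$. The centers are $\pm(1,1)$. Each cluster is compact and lies strictly on its own side of the bisector, so these centers are a strict local minimum of the $k$-means objective. Nevertheless $\Delta_1=\Delta_2=1/L$ and $R^*(\{1\})=(1-1/L)/2$. As $L$ grows, the separations vanish while the error tends to $1/2$.

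\section{Discussion and conclusion}
\label{sec:discussion}

For an optimal $k$-means partition, the total separation of the discarded coordinates can replace both the sufficiency condition and the minimum-signal condition. The examples show how far this goes. All separations may be of order $1/p$, the error can grow as the square root of the discarded separation, and the dependence on the number of clusters cannot be removed.

Three questions are left open. For $r\geq3$ we have not determined the constant of Theorem~\ref{thm:constant} for unequal weights, or the best constants in \eqref{eq:sharp}. The examples also rely on rare extreme values and on dependence among coordinates, and the corresponding rates under tail or independence assumptions may be better.

\appendix
\section{Proofs}
\label{app:proofs}

A \emph{piece} is a random variable $\phi$ with values in $[0,1]$, and its mass is $\E\phi$. It is a piece of cluster $g$ if $\phi\leq\1\{Z=g\}$. Moving a piece means relabeling with conditional probability $\phi$. For $g\neq h$, put
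\[
 \pi_{gh}=\frac{\pi_g\pi_h}{\pi_g+\pi_h},\qquad d_{gh}=|c_g-c_h|,\qquad \gamma=\min_{g\neq h}\pi_{gh}d_{gh}^2 .
\]
Merging clusters $g$ and $h$ increases $W$ by $\pi_{gh}d_{gh}^2$ \citep{ward1963}. For any $k$ cells of total mass $\Pi$, the between-cell sum of squares is
\begin{equation}
\label{eq:merge}
 \sum_{g<h}\frac{\pi_g+\pi_h}{\Pi}\,\pi_{gh}d_{gh}^2\ \geq\ (k-1)\min_{g\neq h}\pi_{gh}d_{gh}^2 .
\end{equation}
In particular, $B\geq(r-1)\gamma$. We adopt the convention $d_{hh}^2=\gamma/\pi_h$, so that
\begin{equation}
\label{eq:gamma}
 \gamma\leq\pi_gd_{gh}^2\quad\text{and}\quad|c_g-c_h|\leq d_{gh}\qquad\text{for all }g,h.
\end{equation}

\subsection{Trimming and marginal visibility}

The first lemma is a form of the connection between KS distance and trimming studied by \citet{alvarez2016}.

\begin{lemma}[A common trimmed mean]
\label{lem:trim}
If $0<\Delta_j<1$, there are a number $o_j$ and, for each $g$, a piece $\phi_g$ of cluster $g$ such that
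\[
 \E\phi_g=\pi_g\Delta_j,\qquad \E\phi_g(X_j-o_j)=\pi_g(c_{gj}-o_j).
\]
Equivalently, after $\phi_g$ is removed, every cluster has mean $o_j$ in coordinate $j$.
\end{lemma}

\noindent\textbf{Proof.}
The quantile functions satisfy $F_{gj}^{-1}(t)\leq F_{hj}^{-1}(t+\Delta_j)$ for all $g,h$ and $0<t<1-\Delta_j$. Hence the mean of the lowest fraction $1-\Delta_j$ of any cluster is at most the mean of the highest fraction $1-\Delta_j$ of any cluster. Choose $o_j$ between the largest of the former means and the smallest of the latter. In each cluster, some convex combination of these two pieces has mean $o_j$. Let $\phi_g$ be its complement in the cluster. $\square$

\medskip
When $\Delta_j=0$, we let $o_j$ be the common value of the $c_{gj}$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:visible}.}
The cases $\Delta_j\in\{0,1\}$ of \eqref{eq:coordinate} are immediate. Otherwise translate so that $o_j=0$, and form $r+1$ cells from $\phi_1,\ldots,\phi_r$ and the pooled remainder. Their means in coordinate $j$ are $c_{gj}/\Delta_j$ and $0$. Their between-cell variance in that coordinate is therefore
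\[
 \Delta_j^{-1}\sum_g\pi_gc_{gj}^2-(\E X_j)^2\geq B_j/\Delta_j .
\]
By \eqref{eq:merge}, merging the cheapest pair loses at most a fraction $1/r$ of this variance. Thus $B_j^{\max}\geq(1-1/r)B_j/\Delta_j$. Under Assumption~\ref{ass:opt} we have $B_j^{\max}\leq B=\sum_jB_j$, which gives \eqref{eq:visible}. $\square$

\subsection{Two consequences of optimality}

Assumption~\ref{ass:opt} is in force in this subsection and the next. The first lemma relocates a center, as in the analysis of local search by \citet{kanungo2004}. The second moves mass between two clusters, as in Hartigan's method \citep{telgarsky2010}.

\begin{lemma}[Pooling the trimmed pieces]
\label{lem:pool}
Suppose $\Delta_j\leq1/2$, and put $b_g=c_{gj}-o_j$. For every nonempty set $G$ of clusters and every cluster $h$,
\begin{equation}
\label{eq:pool}
 \frac{(\sum_{g\in G}\pi_gb_g)^2}{\sum_{g\in G}\pi_g}\leq\Delta_j\gamma+7\Delta_j^{3/2}\sum_{g\in G}\pi_gd_{gh}^2 .
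\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
We may assume $\Delta=\Delta_j>0$. Fix a pair of clusters with merging cost $\gamma$.

Suppose that splitting a cluster into two pieces lowers $W$ by $a$. We claim that $a\leq\gamma$. If the cluster is outside the fixed pair, split it and merge the pair. If it belongs to the pair, its two pieces and the other member of the pair are three cells with between-cell sum of squares $a+\gamma$. By optimality, the cheapest of their three mergers is the one that restores $Z$, which costs $a$. Then \eqref{eq:merge} gives $a+\gamma\geq2a$.

Apply the claim to $\phi_g$ from Lemma~\ref{lem:trim}. With $m_g=\E\phi_g(X-c_g)$, it reads $|m_g|^2\leq\gamma\pi_g\Delta(1-\Delta)$. The $j$th coordinate of $m_g$ is $\pi_g(1-\Delta)b_g$. Using \eqref{eq:gamma},
\[
 |m_g|\leq\pi_gd_{gh}\sqrt\Delta,\qquad b_g^2\leq\frac{\gamma\Delta}{\pi_g(1-\Delta)}\leq d_{gh}^2 .
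\]

Now merge the fixed pair, and let $c_g'$ be the center then serving cluster $g$. Since $\sum_g\pi_g|c_g'-c_g|^2=\gamma$, we have $|c_g'-c_g|\leq d_{gh}$. Move $\phi=\sum_{g\in G}\phi_g$ to a new center $u$. Optimality gives
\begin{equation}
\label{eq:newcenter}
 \E\phi\,(|X-c_Z'|^2-|X-u|^2)\leq\gamma .
\end{equation}
Let $z$ be $c_h$ with its $j$th coordinate replaced by $o_j$. Then $|c_g-z|^2\leq d_{gh}^2+b_g^2\leq2d_{gh}^2$, and
\begin{align*}
 \E\phi_g(|X-z|^2-|X-c_g'|^2)
 &\leq2\ip{m_g}{c_g'-z}+\pi_g\Delta|c_g-z|^2\\
 &\leq\{2(1+\sqrt2)\sqrt\Delta+2\Delta\}\pi_gd_{gh}^2\leq7\sqrt\Delta\,\pi_gd_{gh}^2 .
\end{align*}
Take $u=z+te_j$, where $e_j$ is the $j$th basis vector, and add these inequalities to \eqref{eq:newcenter}. This gives
\[
 2t\sum_{g\in G}\pi_gb_g-t^2\Delta\sum_{g\in G}\pi_g\leq\gamma+7\sqrt\Delta\sum_{g\in G}\pi_gd_{gh}^2 .
\]
Maximizing over $t$ proves \eqref{eq:pool}. $\square$

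\begin{lemma}[Pieces of equal mass]
\label{lem:pair}
Let $\phi$ and $\psi$ be pieces of distinct clusters $g$ and $h$, both of mass $\alpha$. Put $z=\E(\phi-\psi)X$ and $q=\pi_{gh}(c_g-c_h)$. Then
\begin{equation}
\label{eq:pair}
 |2q-z|^2\leq4|q|^2-\alpha^2d_{gh}^2 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Translate so that the union of the two clusters has mean zero. Then $q=\pi_gc_g$. Write $\Pi=\pi_g+\pi_h$. The two clusters are an optimal split of their union, so every piece $\chi$ of the union with mass $a$ satisfies
\[
 |\E\chi X|\leq|q|\{a(\Pi-a)/(\pi_g\pi_h)\}^{1/2}.
\]
Apply this to $\1\{Z=g\}-\phi$ and $\1\{Z=g\}+\psi$, whose first moments sum to $2q-z$. With $x=\alpha/\pi_g$ and $y=\alpha/\pi_h$,
\begin{align*}
 |2q-z|^2&\leq|q|^2\big\{\sqrt{(1-x)(1+y)}+\sqrt{(1+x)(1-y)}\big\}^2\\
 &=|q|^2\big\{2-2xy+2\sqrt{(1-x^2)(1-y^2)}\big\}\leq|q|^2\{4-(x+y)^2\}.
\end{align*}
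Finally, $|q|(x+y)=\alpha d_{gh}$. $\square$

\subsection{Proof of the label-error bound}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Let $D$ be the complement of $T$, and put $\theta_g=\Pp(Z=g\mid X_T)$.

For $r=2$, the pieces $\1\{Z=g\}\min(\theta_1,\theta_2)/\theta_g$, $g=1,2$, both have mass $R^*(T)$ and have the same first moment of $X_T$. In Lemma~\ref{lem:pair} we therefore have $z_T=0$ and $|2q-z|^2\geq4|q_T|^2$. It follows from \eqref{eq:pair} and \eqref{eq:visible} that
\[
 R^*(T)^2\leq\frac{4|q_D|^2}{d_{12}^2}=4(\pi_1\pi_2)^2\sum_{j\in D}\frac{B_j}B\leq\frac12\sum_{j\in D}\Delta_j .
\]

For general $r$, we may assume $\Delta_j\leq1/2$ on $D$, since otherwise \eqref{eq:upper} is trivial for $C\geq3$. Translate so that $o_j=0$ for $j\in D$, and write $c_{gD}$ for the restriction of $c_g$ to $D$.

\emph{Step 1: reduction to the centers.}
For $g\neq h$, define
\[
 \phi_{gh}=\1\{Z=g\}\theta_h,\quad \alpha_{gh}=\E\theta_g\theta_h,\quad z_{gh}=\E(\phi_{gh}-\phi_{hg})X,\quad M_{gh}=\ip{c_g-c_h}{z_{gh}}.
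\]
Both $\phi_{gh}$ and $\phi_{hg}$ have mass $\alpha_{gh}$, and $z_{gh}=-z_{hg}$ vanishes on $T$. Guessing the label from the posterior shows that $R^*(T)\leq2\sum_{g<h}\alpha_{gh}$. Expanding \eqref{eq:pair} gives
\begin{equation}
\label{eq:M}
 M_{gh}\geq\frac{\alpha_{gh}^2d_{gh}^2}{4\pi_{gh}}\geq0 .
\end{equation}

Given a set $G$ of clusters, move $\phi_{gh}$ to cluster $h$ simultaneously for all distinct $g,h\in G$. The weights do not change, and the first moment of cluster $g\in G$ decreases by $z_g=\sum_{h\in G\setminus\{g\}}z_{gh}$. Let $M_G$ be the sum of $M_{gh}$ over unordered pairs in $G$, so that $M_G=\sum_{g\in G}\ip{c_g}{z_g}$. Since $B$ cannot increase, $\sum_{g\in G}|z_g|^2/\pi_g\leq2M_G$. Each $z_g$ is supported on $D$, so Cauchy--Schwarz gives $M_G^2\leq2M_G\sum_{g\in G}\pi_g|c_{gD}|^2$. Hence
\[
 M_G\leq2\sum_{g\in G}\pi_g|c_{gD}|^2\qquad\text{for every }G.
\]
These are the cut conditions for a network in which each pair $\{g,h\}$ sends a total of $M_{gh}$ to its two members and cluster $g$ accepts at most $2\pi_g|c_{gD}|^2$. By the max-flow min-cut theorem, there are $f_{gh}\geq0$ with $f_{gh}+f_{hg}=M_{gh}$ and $\sum_{h\neq g}f_{gh}\leq2\pi_g|c_{gD}|^2$. Together with \eqref{eq:M}, this yields
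\[
 R^*(T)\leq4\sum_g\sum_{h\neq g}\frac{\sqrt{\pi_{gh}f_{gh}}}{d_{gh}}
 \leq4\sum_g\sqrt{2\pi_g}\,|c_{gD}|\Big(\sum_{h\neq g}\frac{\pi_{gh}}{d_{gh}^2}\Big)^{1/2}.
\]
A further application of Cauchy--Schwarz gives
\begin{equation}
\label{eq:centers}
 R^*(T)^2\leq32\sum_{j\in D}\sum_h\sum_{g\neq h}\frac{\pi_{gh}c_{gj}^2}{d_{gh}^2}.
\end{equation}

\emph{Step 2: one coordinate.}
Fix $h$ and $j\in D$, and write $\Delta=\Delta_j$ and $b_g=c_{gj}$. If $\Delta=0$, the inner sum in \eqref{eq:centers} vanishes. Otherwise let
\[
 A=\{g\neq h:\ b_g^2>28\Delta^{3/2}d_{gh}^2\}.
\]
Since $\pi_{gh}\leq\pi_h$, the indices outside $A$ contribute at most $28r\pi_h\Delta^{3/2}$. Since $d_{gh}^{-2}\leq\pi_{gh}/\gamma$, those in $A$ contribute at most $\gamma^{-1}\sum_{g\in A}\pi_{gh}^2b_g^2$.

Call $G\subseteq A$ a \emph{band} if the $b_g$, $g\in G$, have the same sign and are within a factor two of one another. For a band, put $Q=\sum_{g\in G}\pi_gb_g^2$. The left side of \eqref{eq:pool} is at least $Q/2$, and its last term is at most $Q/4$. Therefore $Q\leq4\Delta\gamma$.

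Put $t=(\Delta\gamma/\pi_h)^{1/2}$, and divide $\sum_{g\in A}\pi_{gh}^2b_g^2$ into three ranges.
\begin{enumerate}[label=(\roman*)]
\item The terms with $|b_g|\leq t/\sqrt r$ sum to at most $\pi_h^2t^2=\pi_h\Delta\gamma$.
\item The range $t/\sqrt r<|b_g|\leq t$ is covered by $O(\log r)$ bands. As $\pi_{gh}^2\leq\pi_g\pi_h$, each contributes at most $4\pi_h\Delta\gamma$.
\item For each integer $l\geq0$, the range $2^lt<|b_g|\leq2^{l+1}t$ is covered by two bands. In it $\pi_g\leq4\Delta\gamma/b_g^2\leq4^{1-l}\pi_h$. As $\pi_{gh}\leq\pi_g$, each band contributes at most $4^{2-l}\pi_h\Delta\gamma$.
\end{enumerate}
The inner sum in \eqref{eq:centers} is thus at most an absolute constant times $\pi_h(\Delta\log r+r\Delta^{3/2})$. Summing over $h$ and $j$ proves \eqref{eq:upper}. $\square$

\subsection{Concealing a coordinate}

The main construction replaces a coordinate by many faint ones without changing the optimal partition. Its cost in total separation is governed by
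\[
 \nu(x)=\min_{o\in\R}\ \max_{G\neq\emptyset}\frac{\{\sum_{g\in G}(x_g-o)\}^2}{r|G|},\qquad x\in\R^r .
\]
We write $c_{\cdot j}=(c_{1j},\ldots,c_{rj})$.

\begin{lemma}[Concealment]
\label{lem:hide}
Let $X^0\in\R^d$ have finite support and a unique optimal partition $Z$, with weights $1/r$ and centers on a common sphere. Let $B^{[k]}$ be its largest between-cluster variance with at most $k$ cells, and suppose that $\lambda>0$ satisfies
\begin{equation}
\label{eq:gap}
 B^{[k]}+(r-k)\lambda<B^{[r]},\qquad 1\leq k<r .
\end{equation}
Let $D$ be a set of coordinates, let $\eps_j>\nu(c_{\cdot j})/\lambda$ for $j\in D$, and let $\beta_0>0$. For every sufficiently large $N$ there is a finitely supported $X$, with a block of $N$ coordinates in place of each $j\in D$, such that:
\begin{enumerate}[label=(\roman*)]
\item $Z$ is the unique optimal partition of $X$;
\item every coordinate in block $j$ has separation at most $\eps_j/N$;
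\item the remaining coordinates agree with those of $X^0$ with probability at least $1-\beta_0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
\emph{Construction.}
Translate so that, for each $j\in D$, the minimum in $\nu(c_{\cdot j})$ is attained at $o=0$. Choose $\eps_j'$ with $\nu(c_{\cdot j})/\lambda<\eps_j'<\eps_j$. If $z$ is the center of the sphere, the point $y_g=z+K(c_g-z)$ satisfies $|y_g-c_h|^2-|y_g-c_g|^2=K|c_g-c_h|^2$. Fix $K$ so that this is at least $18r\lambda$ for all $g\neq h$.

For small $\beta>0$, let $J$ be independent of $(X^0,Z)$, equal to each $j\in D$ with probability $\beta$ and to $0$ otherwise. Put $X^1=X^0$ if $J=0$ and $X^1=y_Z$ otherwise. The centers $c_g^1=\E(X^1\mid Z=g)$ tend to $c_g$ as $\beta\to0$. Hence, for small $\beta$,
\begin{equation}
\label{eq:weak}
 \Big(\frac1r\sum_gc_{gj}^1a_g\Big)^2\leq\frac{\lambda\eps_j'}r\sum_ga_g,\qquad a\in[0,1]^r,\quad j\in D .
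\end{equation}
Indeed, this holds at the vertices of the cube by the choice of $\eps_j'$, and elsewhere by convexity. Put
\[
 L_j=\lceil\eps_j'/\beta\rceil,\qquad Y_j=X_j^1-\1\{J=j\}c_{Zj}^1/\beta .
\]
Then $\E(Y_j\mid Z)=0$, and $\beta L_j<\eps_j$ for small $\beta$. Take $N$ so large that $N\geq L_j$ and $N^{1/4}\geq|Y_j|$ always.

Outside $D$, let $X$ agree with $X^1$. Block $j$ is the sum $A_j+S_j$ of two vectors in $\R^N$. The entries of $A_j$ are $\pm N^{-1/4}$. The number of positive entries is an unbiased random rounding of $N(1+N^{-1/4}Y_j)/2$ to an adjacent integer, and their positions are uniformly random. The vector $S_j$ is zero unless $J=j$. In that case it equals $\sqrt N\,c_{Zj}^1/(\beta L_j)$ on a uniformly random set $I$ of $L_j$ positions and zero elsewhere. All these choices use independent randomness. Property (iii) holds once $\beta|D|\leq\beta_0$.

\emph{Separation.}
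Fix a position in block $j$. In every cluster, its entry in $A_j$ is positive with probability exactly $1/2$. In every cluster, the event that $J=j$ and the position lies in $I$ has probability $\tau=\beta L_j/N$. Given this event and the cluster, the entry in $A_j$ is positive with probability $1/2+o(1)$, as $N\to\infty$ with $\beta$ fixed. Consequently all $r$ distribution functions take values in $[0,\tau]$ below $-N^{-1/4}$, in $[1-\tau,1]$ from $N^{-1/4}$ onward, and within $\tau\{1/2+o(1)\}$ of $1/2$ in between. The separation is at most $\tau\{1+o(1)\}$, which proves (ii).

\emph{An orthogonal decomposition.}
Write $X$ isometrically as $(\wt X,\xi)$. Here $\wt X\in\R^d$ consists of the coordinates outside $D$ and the block sums divided by $\sqrt N$, while $\xi=\xi^A+\xi^S$ consists of the blocks with their averages subtracted. By construction,
\[
 |\wt X_j-X_j^1|\leq2N^{-3/4},\qquad \E(\xi\mid Z)=0 .
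\]
We claim that every piece $\phi$ satisfies
\begin{equation}
\label{eq:noise}
 |\E\phi\xi|\leq(2N^{-1/2}\E\phi)^{1/2}+(\lambda\,\E\phi\1\{J\neq0\})^{1/2}.
\end{equation}
Let $u$ be a unit vector whose blocks $u_j$ each sum to zero. The variance formula for sampling without replacement gives $\E\ip u{\xi^A}^2\leq2N^{-1/2}$, and Cauchy--Schwarz gives the first term. On $\{J\neq0\}$ we have $\ip u{\xi^S}=\zeta c_{ZJ}^1$, where
\[
 \zeta=\frac{\sqrt N}{\beta L_J}\sum_{i\in I}u_{Ji},\qquad \E(\zeta^2\mid J=j)\leq\frac{|u_j|^2}{\beta^2L_j}.
\]
The label is uniform given $(J,I)$, so \eqref{eq:weak} gives $\{\E(\phi c_{ZJ}^1\mid J,I)\}^2\leq\lambda\eps_J'\E(\phi\mid J,I)$. By Cauchy--Schwarz,
\[
 \big(\E\phi\ip u{\xi^S}\big)^2\leq\lambda\sum_{j\in D}\frac{\eps_j'|u_j|^2}{\beta L_j}\ \E\phi\1\{J\neq0\}\leq\lambda\,\E\phi\1\{J\neq0\}.
\]
This proves \eqref{eq:noise}.

\emph{Optimality.}
We show that (i) holds whenever $\beta$ is small enough and $N$ is large enough. If not, there is a sequence with $\beta\to0$ and $N\to\infty$ along which some label $Z'$, not a renaming of $Z$, satisfies $B(Z')\geq B(Z)$. Note that $B(Z)\to B^{[r]}$. Pass to a subsequence on which the law of $(X^0,Z')$ converges, and let $k$ cells have positive limiting mass.

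The vector $\wt X$ is uniformly bounded, and $\wt X-X^0\to0$ in probability. Its contribution to $B(Z')$ therefore tends to the between-cluster variance of the limiting label, which is at most $B^{[k]}$. The contribution of $\xi$ is
\[
 \sum_g|\E\xi\1\{Z'=g\}|^2/\Pp(Z'=g),
\]
with empty cells omitted. By \eqref{eq:noise}, a cell of positive limiting mass contributes $o(1)$, and any other cell contributes at most $\lambda+o(1)$. Condition \eqref{eq:gap} forces $k=r$, and the limiting label is then optimal for $X^0$. By uniqueness, after renaming, $\delta=\Pp(Z'\neq Z)$ tends to zero, although $\delta>0$.

Write $\delta=\delta_0+\delta_1$ according to whether $J=0$ or $J\neq0$, and put $\wt c_g=\E(\wt X\mid Z=g)$. Uniqueness also implies that each support point of $X^0$ is strictly closest to its own center. Since $\wt c_g\to c_g$, there is a constant $t>0$ such that eventually
\[
 \E|\wt X-\wt c_{Z'}|^2-\E|\wt X-\wt c_Z|^2\geq t\delta_0+17r\lambda\delta_1 .
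\]
Replacing the $\wt c_g$ by the means of the new cells recovers only $O(\delta^2)$. For the other component,
\[
 \E\xi\1\{Z'=g\}=\E\xi\1\{Z'=g,\,Z\neq g\}-\E\xi\1\{Z=g,\,Z'\neq g\}.
\]
Apply \eqref{eq:noise} to both terms and use $\Pp(Z'=g)\geq1/(2r)$. The contribution of $\xi$ is then at most $16r\lambda\delta_1+o(\delta)$. Hence
\[
 B(Z')-B(Z)\leq-t\delta_0-r\lambda\delta_1+o(\delta)<0,
\]
a contradiction. $\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:constant}.}
We first evaluate $V_r$. Put $a_i=\sqrt i-\sqrt{i-1}$ and $\sigma_k=\sum_{i\leq k}a_i^2$. If a feasible $x$ in \eqref{eq:Vr} has $k$ positive entries, they are weakly majorized by $(a_1,\ldots,a_k)$, so their squares sum to at most $\sigma_k$. The same applies to the absolute values of the negative entries. Conversely, the vector with entries $\pm a_i$, $i\leq\lfloor r/2\rfloor$, and a zero if $r$ is odd, is feasible. Since $a_i$ decreases,
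\begin{equation}
\label{eq:Vbounds}
 2\sigma_{\lfloor r/2\rfloor}\leq V_r\leq\sigma_{\lfloor r/2\rfloor}+\sigma_{\lceil r/2\rceil}.
\end{equation}
This gives the formula for even $r$. As $a_i^2\sim1/(4i)$, it also gives $V_r\sim\frac12\log r$.

For the lower bound, take an optimal partition with equal weights and $\Delta=\max_j\Delta_j\leq1/2$. Choose $h$ with $|c_h-\E X|^2\leq B$. Then $\sum_g\pi_gd_{gh}^2\leq\gamma+2B\leq3B$. Lemma~\ref{lem:pool} and $\gamma\leq B/(r-1)$ give
\[
 \nu(c_{\cdot j})\leq B\{\Delta/(r-1)+21\Delta^{3/2}\}.
\]
The definition of $V_r$ gives $B_j\leq V_r\nu(c_{\cdot j})$. Summing over $j$,
\[
 p\Delta\{1+21(r-1)\sqrt\Delta\}\geq(r-1)/V_r ,
\]
and therefore $\liminf_pp\,\cD_r(p)\geq(r-1)/V_r$.

For the upper bound, let $x$ attain \eqref{eq:Vr}. Form the $r\times r!$ array whose columns are all the permutations of $(x_g-\bar x)_g$. By symmetry, its rows are the vertices of a regular simplex centered at zero. Each column has variance $V_r/r$ and $\nu\leq1/r$. Rescale the array so that its rows $v_1,\ldots,v_r$ have unit norm. The column variances then sum to one, so
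\begin{equation}
\label{eq:simplex}
 \nu(v_{\cdot j})\leq\frac1{r!\,V_r},\qquad j=1,\ldots,r!.
\end{equation}
Let $X^0=v_Z$ with $Z$ uniform. A cell containing $l$ vertices contributes $(l-1)/(r-1)$ to $W$, so \eqref{eq:gap} holds for every $\lambda<1/(r-1)$. Apply Lemma~\ref{lem:hide} to all coordinates, with $N=\lfloor p/r!\rfloor$ and any common $\eps_j>(r-1)/(r!V_r)$. Append constant coordinates to reach dimension $p$. This proves $\limsup_pp\,\cD_r(p)\leq(r-1)/V_r$. $\square$

\subsection{A partition with much mass near its boundaries}

Put $w=1/(100\sqrt r)$. Let $b_1,\ldots,b_r$ be vectors in a Euclidean space, with common norm $b\in(0,w]$. Call $g$ and $h$ \emph{neighbors} if $\ip{b_g}{b_h}\leq0$. For $0<\delta\leq10^{-6}$, set
\[
 c_g=(e_g,b_g),\qquad m=\frac{wb}{10r},\qquad K=\frac{\delta^{-1/2}}{100},\qquad H=\frac{\delta^{-1/4}}{100},
\]
where $e_1,\ldots,e_r$ is the standard basis of $\R^r$. Cluster $g$ has mass $1/r$ and consists of three parts:
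\begin{enumerate}[label=(\roman*)]
\item for each neighbor $h$, a boundary point $x_{gh}=(e_g+e_h,\,wb_g/b)$ of mass $m$;
\item an outlier $x_g=(Ke_g,\,Hb_g/b)$ of mass $\delta/r$;
\item a core carrying the remaining mass, finitely supported within distance $1/20$ of $c_g$, and placed so that the cluster has mean $c_g$.
\end{enumerate}
Such cores exist. Indeed, $r^2m\leq10^{-5}$ and $\delta K\leq10^{-5}$, so the required mean of the core is within $10^{-4}$ of $c_g$.

\begin{lemma}[Optimality of the configuration]
\label{lem:base}
For every such choice of cores, these clusters form the unique optimal partition, and \eqref{eq:gap} holds with $\lambda=1/(10r)$. If there are at least $\lfloor r^2/4\rfloor$ unordered pairs of neighbors, the set $T$ of the first $r$ coordinates satisfies
\begin{equation}
\label{eq:baserisk}
 R^*(T)\geq b\sqrt r/5000 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
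The points $x_{gh}$ and $x_{hg}$ agree on $T$ and have different labels. Each pair of neighbors thus contributes $m$ to $R^*(T)$, and $\lfloor r^2/4\rfloor\geq r^2/5$ gives \eqref{eq:baserisk}.

For optimality we use a dual certificate of the facility-location type \citep{jain2001}. For a point $x$ in cluster $g$, let $a(x)=|x-c_g|^2+\rho(x)$. Take $\rho=wb$ at boundary points, $\rho=1$ at outliers, and $\rho=\rho_g$ on the core, where $\rho_g$ is determined by
\[
 \E\rho(X)\1\{Z=g\}=\Lambda:=0.19/r .
\]
Then $0.18\leq\rho_g\leq0.2$. Put $G_u(x)=a(x)-|x-u|^2$ and $\Phi(u)=\E G_u(X)_+$. We show that $\Phi(u)\leq\Lambda$, with equality only at the centers. We repeatedly use $(2s-t)_+\leq s^2/t$ for $t>0$.

Let $y$ be the first $r$ coordinates of $u$. Since $K\geq10$ and $H^2=K/100$, we have $a(x_g)\leq K^2-K$. Also $a(x_{gh})\leq1.1$. Therefore
\begin{align}
 G_u(x)&\leq0.2+|u-c_g|/10-|u-c_g|^2\quad\text{on core }g,\label{eq:core}\\
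 G_u(x_{gh})&\leq2(y_g+y_h)-(|y|^2+0.9),\label{eq:boundary}\\
 G_u(x_g)&\leq2Ky_g-(|y|^2+K).\label{eq:outlier}
\end{align}

Suppose first that $|u-c_g|>1/2$ for every $g$. By \eqref{eq:core}, the cores contribute nothing. By \eqref{eq:boundary} and \eqref{eq:outlier},
\[
 \Phi(u)\leq m\sum_{g\neq h}\frac{(y_g+y_h)^2}{|y|^2+0.9}+\frac\delta r\sum_g\frac{K^2y_g^2}{|y|^2+K}\leq4rm+\frac{\delta K^2}r<\Lambda .
\]

Suppose next that $u=c_g+v$ with $|v|\leq1/2$. The other cores and outliers contribute nothing, by \eqref{eq:core} and \eqref{eq:outlier}. Neither does $x_{kl}$ when $g\notin\{k,l\}$, since $(\sqrt3-1/2)^2>1.1$. Hence
\[
 \Phi(u)=\Lambda-\frac{|v|^2}r+\E\{-G_u(X)\}_+\1\{Z=g\}+m\sum_hG_u(x_{hg})_+,
\]
where $h$ ranges over the neighbors of $g$. On core $g$,
\[
 (-G_u)_+\leq(|v|^2+|v|/10-0.18)_+\leq|v|^2/2 .
\]
At the outlier, $|x_g-c_g|\leq K$ gives $(-G_u)_+\leq(1+K^2)|v|^2$. For a neighbor $h$ we have $|x_{hg}-c_g|^2-|x_{hg}-c_h|^2\geq2wb$, so
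\[
 \{-G_u(x_{gh})\}_+\leq|v|^2+\frac{\ip{x_{gh}-c_g}v^2}{wb},\qquad
 G_u(x_{hg})_+\leq\frac{\ip{x_{hg}-c_g}v^2}{wb}.
\]
Both $x_{gh}-c_g$ and $x_{hg}-c_g$ have the form $(e_h,\omega)$ with $|\omega|\leq2w$. Writing $v=(v',v'')$ accordingly, all these squared inner products sum to at most $4|v'|^2+16rw^2|v''|^2\leq4|v|^2$. Altogether,
\[
 \Phi(u)-\Lambda\leq\frac{|v|^2}r\Big\{-1+\frac12+\delta(1+K^2)+r^2m+\frac{4rm}{wb}\Big\}\leq-0.09\,\frac{|v|^2}r .
\]

A label $Z'$ with $k$ nonempty cells and means $u_1,\ldots,u_k$ now satisfies
\[
 W(Z')\geq\E a(X)-\sum_{l=1}^k\Phi(u_l)\geq W(Z)+(r-k)\Lambda .
\]
This proves optimality and \eqref{eq:gap}. If $Z'$ is also optimal, every $u_l$ must be one of the $c_g$. The bounds above show that $G_{c_g}$ is positive on cluster $g$ and nonpositive elsewhere, so every point is strictly closest to its own center. Hence $Z'$ is a renaming of $Z$. $\square$

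\subsection{Proofs for the worst-case error and the sample size}

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
The upper bounds follow from Theorem~\ref{thm:upper}, from $\sum_{j\notin T}\Delta_j^{3/2}\leq\eps^{3/2}$, and from $R^*(T)\leq1-1/r$. Three examples give the lower bounds. Note that property (iii) of Lemma~\ref{lem:hide} changes the Bayes error of the remaining coordinates by at most $\beta_0$, which can be taken arbitrarily small.

\emph{Two clusters.}
Fix $0<a<\min\{1,\sqrt{2\eps}\}$, put $x=\{(1+a)/(1-a)\}^{1/2}$, and let $t>0$ be small. The first cluster has mass $(1-a)/2$ at $(x,t)$ and mass $a/2$ at $(0,1)$. The second cluster is its reflection through the origin. This partition has
\[
 B=1+2a(1-a)t+O(t^2).
\]
The other two pairings of the four points give $1-2a(1-a)t+O(t^2)$ and $0$. Isolating one point gives $1+O(t^2)$ or $a/(2-a)$. Since $B$ is convex in the assignment probabilities, the partition is the unique optimum for small $t$, also among randomized labels. Condition \eqref{eq:gap} holds with $\lambda=1$. Moreover,
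\[
 R^*(\{1\})=a/2,\qquad \nu(c_{\cdot2})\leq\{a+(1-a)t\}^2/2<\eps .
\]
Conceal the second coordinate by Lemma~\ref{lem:hide}, with $\eps_2=\eps$, and discard the resulting block. This gives $\cL_2(\eps)\geq a/2$ and proves \eqref{eq:sharp2}.

\emph{The term $\sqrt{\eps\log r}$.}
In Lemma~\ref{lem:base}, take $\delta=10^{-6}$ and $b_g=bv_g$, with $v_g$ as in \eqref{eq:simplex} and
\[
 b=\min\big\{w,\ \{\eps V_r/(20r)\}^{1/2}\big\}.
\]
All pairs are neighbors, and the centers have equal norms. Let $D$ be the last $r!$ coordinates. With $\lambda=1/(10r)$,
\[
 \sum_{j\in D}\nu(c_{\cdot j})/\lambda\leq10rb^2/V_r\leq\eps/2 .
\]
Conceal these coordinates with $\eps_j=\eps/r!$, and discard the resulting blocks. By \eqref{eq:baserisk} and \eqref{eq:Vbounds}, $\cL_r(\eps)\geq c\min\{1,\sqrt{\eps\log r}\}$.

\emph{The term $\sqrt r\,\eps^{3/4}$.}
In Lemma~\ref{lem:base}, take
\[
 \delta=\min\{\eps,10^{-6},r^{-2/3}\},\qquad b=\delta H=\delta^{3/4}/100\leq w .
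\]
Let $b_g$ be the scalar $b$ for $\lfloor r/2\rfloor$ clusters and $-b$ for the others. Let the last coordinate of each core take values in $\{-w,0,w\}$, with masses chosen so that $w$ and $-w$ each have conditional probability $1/4$ in the whole cluster. The cluster mean of this coordinate is then $\pm\delta H=b_g$, as required. Give the first $r$ coordinates of the core the constant value that makes their cluster mean $e_g$. The core lies within $2w+10^{-4}<1/20$ of $c_g$.

The conditional laws of the last coordinate arise from one common law by moving mass $\delta$ from $0$ to $H$ or to $-H$. Its separation is therefore $\delta\leq\eps$. Discarding it and using \eqref{eq:baserisk} gives $\cL_r(\eps)\geq c\min\{1,\sqrt r\,\eps^{3/4}\}$. The larger of the last two lower bounds proves \eqref{eq:sharp}. $\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:sample}.}
On the event \eqref{eq:un}, no inactive coordinate is selected, and every discarded coordinate has $\Delta_j\leq2u_n$. At most $s$ of these separations are nonzero, so (i) follows from the definition of $\cL_r$ and \eqref{eq:sharp2}.

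For (ii), Theorem~\ref{thm:constant} supplies, for large $s$, an optimal two-cluster partition in $\R^s$ with equal weights and $\max_j\Delta_j\leq1/s$. Append $p-s$ constant coordinates. For an empirical distribution function based on $n$ observations, $\Pp(\sup_x|\wh F(x)-F(x)|>t)\leq2e^{-2nt^2}$ \citep{massart1990}. Integrating this bound gives
\[
 \E\wh\Delta_j\leq1/s+3/\sqrt{n_{\min}}=o(u_n),
\]
because $su_n\to\infty$ and $p\geq s\to\infty$. Changing one observation in cluster $g$ changes $\wh\Delta_j$ by at most $1/n_g$. The bounded differences inequality \citep{mcdiarmid1989} therefore gives $\Pp(\wh\Delta_j>\E\wh\Delta_j+t)\leq e^{-n_{\min}t^2}$. Taking $t=0.9u_n$, we obtain eventually
\[
 \Pp(\wh\cS\neq\emptyset)\leq p\,(4p/\eta)^{-1.62}\to0 .
\]
Finally, $R^*(\emptyset)=1/2$. $\square$

\end{document}
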